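# A short proof of the global and superlinear convergence of a modified BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Fukushima modified the BFGS method by adding to the gradient difference a multiple of the step, with coefficient comparable to the gradient norm. For a possibly nonconvex function with Lipschitz gradient and bounded level set, they proved that the method with a Wolfe line search satisfies $\liminf\|g_k\|=0$. They also proved superlinear convergence when the iterates tend to a nondegenerate minimizer at which the Hessian is Hölder continuous, provided that the line search prefers the unit step and its decrease parameter is below $1/2$. We give a short, self-contained proof of this theorem. The simplification lies in the superlinear part, where the customary preliminary proof of linear convergence is eliminated.

*Keywords:* BFGS method; Nonconvex minimization; Global convergence; Superlinear convergence; Potential function

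## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is continuously differentiable but need not be convex. Its gradient is written $g$ and its Hessian, where it exists, $G$. Norms are Euclidean, and $f_k,g_k$ stand for $f(x_k),g(x_k)$. Two hypotheses are in force throughout: the level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded, and for some $L>0$
$$\|g(x)-g(z)\|\le L\|x-z\|\qquad\text{for all }x,z\in\mathbb R^n. \tag{1.2}$$

Powell [10] proved global convergence of the BFGS method with Wolfe line search for convex functions. Dai [3] showed that it can fail without convexity. Li and Fukushima [8] proposed a modified method (MBFGS) that converges globally on (1.1), and superlinearly under the usual local assumptions. Their main result is restated as Theorem 4.1 below.

The shortest route to such results that we know is that of Byrd and Nocedal [2] (see also [9, Section 6.4]), based on the potential $\operatorname{tr}B-\ln\det B$. It reaches superlinear convergence in three stages:

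1. Show that sufficiently many search directions are good, and deduce an R-linear rate, so that the errors are summable.
2. Use this summability in a second, rescaled potential estimate to obtain the Dennis–Moré condition [4].
3. Show that the unit step is accepted and gives the superlinear rate.

The proof in [8] has the same outline, with Frobenius norm estimates in the second stage. The nonasymptotic analyses of Rodomanov [11] and of Jin, Jiang and Mokhtari [6], which yield explicit rates that we do not pursue, also begin with a linear rate. In the recent methods of An [1] and of Kumada, Marumo and Takeda [7], an auxiliary descent step supplies that rate.

Is the first stage necessary? We show that it is not. Near the solution, *the potential can increase only at an iteration that is already superlinear*. Hence its increases are summable whatever happens at the other iterations, and this is all that the second stage requires. No counting of good iterations, lower bound on the stepsize, or bound on $B_k$ or $B_k^{-1}$ enters the superlinear proof.

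This observation, used in Theorem 3.4, is our contribution; we have not seen it elsewhere. The other ingredients are known, and we prove them in full. In particular, the few lines that give global convergence are the argument of Powell and of Byrd and Nocedal, in a form close to that of Ding, Jin, Yang and Zhou [5, Lemma 2.3]. We claim no improvement on that part.

Section 2 states the method and the identity on which the analysis rests. Section 3 proves global and superlinear convergence for general shifts, and Section 4 deduces the main theorem. Section 5 treats backtracking line search, where a formula of [8] needs a correction.

## 2. Algorithm and motivation

The method of [8] is as follows.

**Algorithm 1** (MBFGS).

*Step 0.* Fix $x_0$, a symmetric positive definite $B_0$, and $0<\sigma_1<\sigma_2<1$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $p_k=-B_k^{-1}g_k$.

*Step 2.* Choose $\lambda_k>0$ with
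$$f(x_k+\lambda_kp_k)\le f_k+\sigma_1\lambda_kg_k^Tp_k,\qquad g(x_k+\lambda_kp_k)^Tp_k\ge\sigma_2g_k^Tp_k, \tag{2.1}$$
taking $\lambda_k=1$ whenever this value is admissible.

*Step 3.* Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $\gamma_k=g_{k+1}-g_k$. Choose a shift $r_k\ge0$ and put $y_k=\gamma_k+r_ks_k$.

*Step 4.* Put
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{2.2}$$
increase $k$ by one, and return to Step 1.

We consider only runs that do not stop. With $\delta_k=-g_k^Ts_k$ and $\eta_k=\gamma_k^Ts_k/\|s_k\|^2$, conditions (2.1) read
$$f_k-f_{k+1}\ge\sigma_1\delta_k,\qquad \gamma_k^Ts_k\ge(1-\sigma_2)\delta_k. \tag{2.3}$$
If $B_k$ is positive definite, then $\delta_k>0$, so $y_k^Ts_k>0$, and $B_{k+1}$ is positive definite by Lemma 2.1 below. Thus $f_k$ decreases and the iterates stay in the compact set $\Omega$. Since $f$ is bounded below, $\delta_k\to0$.

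For a symmetric positive definite matrix $B$, let
$$\psi(B)=\operatorname{tr}B-\ln\det B.$$
This is positive, being the sum of $\mu-\ln\mu$ over the eigenvalues $\mu$ of $B$. For vectors with $u^Ts>0$, let
$$D(s,u)=t-1-\ln q,\qquad\text{where}\quad t=\frac{\|u\|^2}{u^Ts},\quad q=\frac{u^Ts}{\|s\|^2}.$$
The Cauchy–Schwarz inequality gives $q\le t$, so
$$D(s,u)=(t-1-\ln t)+\ln(t/q) \tag{2.4}$$
is a sum of two nonnegative terms.

The first lemma is the identity of [2], with its terms regrouped much as in [1, Eq. (15)].

**Lemma 2.1.** *Let $B$ be symmetric positive definite, let $y^Ts>0$, and let $B_+$ be the update (2.2) of $B$ by the pair $(s,y)$. Then $B_+$ is positive definite and*
$$\psi(B_+)-\psi(B)=D(s,y)-D(s,Bs).$$

**Proof.** After an orthogonal change of basis and a common scaling of $s$ and $y$, we may take $s$ to be the first coordinate vector. Then $B-Bss^TB/s^TBs=\operatorname{diag}(0,S)$, where the positive definite matrix $S$ is the Schur complement of the $(1,1)$ entry of $B$.

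For $u_1>0$, the matrix $B(u)=\operatorname{diag}(0,S)+uu^T/u_1$ has $(1,1)$ entry $u_1$ and the same Schur complement $S$. It is therefore positive definite, with determinant $u_1\det S$ and trace $\operatorname{tr}S+\|u\|^2/u_1$. Hence
$$\psi(B(u))=\operatorname{tr}S-\ln\det S+1+D(s,u).$$
Since $B_+=B(y)$ and $B=B(Bs)$, subtraction gives the result. □

The second lemma says that $D$ measures the relative distance from $u$ to $s$.

**Lemma 2.2.** (a) *$D(s,u)\le\|u-s\|^2/u^Ts$.*

(b) *If $D(s,u)\to0$ along a sequence of pairs, then $\|u-s\|/\|s\|\to0$.*

**Proof.** (a) Since $-\ln q\le 1/q-1$, we have $D(s,u)\le t-2+1/q=\|u-s\|^2/u^Ts$.

(b) Both terms of (2.4) tend to zero, so $t\to1$ and $q\to1$. Thus $\|u-s\|^2/\|s\|^2=tq-2q+1\to0$. □

Put $\psi_k=\psi(B_k)$, $E_k=D(s_k,y_k)$ and $D_k=D(s_k,B_ks_k)$. Then
$$\psi_{k+1}-\psi_k=E_k-D_k,\qquad \psi_k>0,\quad E_k\ge0,\quad D_k\ge0. \tag{2.5}$$
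One may think of $E_k$ as the error in the secant data and of $D_k$ as the error in the search direction. Global convergence will follow because $D_k$ cannot tend to infinity while $E_k$ stays bounded. Superlinear convergence will follow because $D_k<E_k$ whenever the potential increases.

## 3. Convergence analysis for general shifts

We start with global convergence [8, Theorem 3.4].

**Theorem 3.1.** *Suppose that in Algorithm 1 there are constants $C,\varepsilon>0$ with*
$$r_k\le C\quad\text{and}\quad\eta_k+r_k\ge\varepsilon\qquad\text{for all large }k. \tag{3.1}$$
*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** For large $k$ we have $\|y_k\|\le(L+C)\|s_k\|$ and $y_k^Ts_k\ge\varepsilon\|s_k\|^2$, so $E_k\le(L+C)^2/\varepsilon-\ln\varepsilon$. By (2.5), $D_k$ does not tend to infinity.

Since $B_ks_k=-\lambda_kg_k$, the values of $t$ and $q$ for the pair $(s_k,B_ks_k)$ satisfy
$$t_k=\frac{\lambda_k\|g_k\|^2}{\delta_k},\qquad \frac{t_k}{q_k}=\frac{\|g_k\|^2\|s_k\|^2}{\delta_k^2}. \tag{3.2}$$
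By (1.2) and (2.3), $L\|s_k\|^2\ge(1-\sigma_2)\delta_k$. Thus (2.4) gives
$$D_k\ge\ln\frac{t_k}{q_k}\ge\ln\frac{(1-\sigma_2)\|g_k\|^2}{L\delta_k}.$$
As $\delta_k\to0$, a positive value of $\liminf\|g_k\|$ would force $D_k\to\infty$. □

For the rate of convergence we use the following conditions.

**Assumption (A).**

1. $f$ is of class $C^2$ in a neighborhood of a point $x^*$.
2. $x_k\to x^*$, $g(x^*)=0$, and $G(x^*)$ is positive definite.
3. $\|G(x)-G(x^*)\|=O(\|x-x^*\|^\nu)$ as $x\to x^*$, for some $\nu>0$.
4. $r_k=O(a_k+\|g_k\|)$ for some sequence $a_k\ge0$ with $\sum a_k^2<\infty$.

Conditions 1–3 are those of [8]. Condition 4 is weaker than the requirement $\sum r_k<\infty$ made there, as one sees by taking $a_k=r_k$. We may suppose that $\nu\le1$.

Let $A=G(x^*)^{1/2}$ and pass to the variable $A(x-x^*)$. This multiplies $s_k,p_k$ by $A$, multiplies $g_k,\gamma_k,y_k$ by $A^{-1}$, and replaces $B_k$ by $A^{-1}B_kA^{-1}$. It preserves the equation $B_kp_k=-g_k$, the tests (2.1), the update (2.2), conditions 1–3 and superlinear convergence. The formula for $y_k$ becomes $y_k=\gamma_k+r_kA^{-2}s_k$, from which we retain only
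$$\|y_k-\gamma_k\|=O(a_k+\|g_k\|)\,\|s_k\|. \tag{3.3}$$

For the rest of this section we work in the new variable, in which $\psi_k,E_k,D_k$ are also computed, and we subtract $f(x^*)$ from $f$. Thus $x^*=0$, $G(0)=I$, and
$$f(x)=\tfrac12\|x\|^2+o(\|x\|^2),\qquad g(x)=x+o(\|x\|). \tag{3.4}$$
Note that $x_k\ne0$ and that $f_k$ decreases to $0$.

**Lemma 3.2.** *Under Assumption (A), $E_k=O(f_k^\nu+a_k^2)$. In particular, $E_k\to0$.*

**Proof.** By (3.4) and $f_{k+1}\le f_k$, the norms of $x_k$, $x_{k+1}$ and $g_k$ are all $O(f_k^{1/2})$. For large $k$,
$$\gamma_k-s_k=\int_0^1\bigl(G(x_k+\tau s_k)-I\bigr)s_k\,d\tau,$$
so condition 3 and (3.3) give $\|y_k-s_k\|=O(f_k^{\nu/2}+a_k)\|s_k\|$. In particular, $y_k^Ts_k\ge\frac12\|s_k\|^2$ eventually. Now apply Lemma 2.2(a). □

The next lemma is the familiar argument of Dennis and Moré [4]; compare also [6, Lemma 6.2]. What matters here is that it applies along an arbitrary subsequence.

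**Lemma 3.3.** *Let Assumption (A) hold and let $\sigma_1<\frac12$. If $D_k\to0$ along an infinite set $K$ of indices, then $\lambda_k=1$ for all large $k\in K$, and $\|x_{k+1}\|/\|x_k\|\to0$ along $K$.*

**Proof.** All limits are taken along $K$. Lemma 2.2(b) gives $\|B_ks_k-s_k\|=o(\|s_k\|)$. Dividing by $\lambda_k$, we get $\|g_k+p_k\|=o(\|p_k\|)$, and hence $p_k=-g_k+o(\|g_k\|)$. By (3.4),
$$x_k+p_k=o(\|x_k\|),\qquad g_k^Tp_k=-\|x_k\|^2+o(\|x_k\|^2).$$
Using (3.4) once more, we obtain
$$f(x_k+p_k)-f_k-\sigma_1g_k^Tp_k=\bigl(\sigma_1-\tfrac12+o(1)\bigr)\|x_k\|^2,$$
$$g(x_k+p_k)^Tp_k-\sigma_2g_k^Tp_k=\bigl(\sigma_2+o(1)\bigr)\|x_k\|^2.$$
For large $k\in K$ the first expression is negative and the second is positive. So the unit step is taken, and $x_{k+1}=x_k+p_k=o(\|x_k\|)$. □

We can now prove superlinear convergence. The following statement contains [8, Theorem 3.8].

**Theorem 3.4.** *Let Algorithm 1 be run with $\sigma_1<\frac12$, and let Assumption (A) hold. Then $\lambda_k=1$ for all large $k$, and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.*

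**Proof.** Let $K=\{k\mid\psi_{k+1}>\psi_k\}$. We claim that
$$\sum_{k\in K}E_k<\infty. \tag{3.5}$$
We may suppose that $K$ is infinite. On $K$ we have $D_k<E_k$ by (2.5), and $E_k\to0$. So Lemma 3.3 applies to $K$, and with (3.4) it gives $f_{k+1}\le\frac12f_k$ for all large $k\in K$. Since $f_k$ never increases, it is eventually at least halved from each element of $K$ to the next. Therefore $\sum_{k\in K}f_k^\nu<\infty$, and (3.5) follows from Lemma 3.2.

By (2.5) and (3.5), the increases of $\psi_k$ have a finite sum. Since $\psi_k>0$, so do its decreases. Consequently $\psi_{k+1}-\psi_k\to0$, and
$$D_k=E_k-(\psi_{k+1}-\psi_k)\to0.$$
Now apply Lemma 3.3 to the set of all indices. □

This proof does not use Theorem 3.1. It uses only two properties of the line search: $f_k$ decreases, and the unit step is taken whenever it is admissible.

## 4. The practicable MBFGS method

The main theorem of [8] concerns shifts comparable to the gradient norm. Recall that (1.2) and the boundedness of $\Omega$ are assumed.

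**Theorem 4.1** (Li and Fukushima [8, Theorem 4.1]). *Let Algorithm 1 be run with $r_k=\vartheta_k\|g_k\|$, where $0<\underline\vartheta\le\vartheta_k\le\bar\vartheta$ for constants $\underline\vartheta,\bar\vartheta$. Then*
$$\liminf_{k\to\infty}\|g_k\|=0.$$
*If moreover conditions 1–3 of Assumption (A) hold and $\sigma_1<\frac12$, then $x_k\to x^*$ Q-superlinearly.*

**Proof.** The shifts are bounded because $g$ is bounded on $\Omega$, and $\eta_k>0$ by (2.3). If $\liminf\|g_k\|$ were positive, then (3.1) would hold, and Theorem 3.1 would give a contradiction.

For the second assertion, condition 4 holds with $a_k=0$, so Theorem 3.4 applies. □

## 5. Backtracking line search

**Algorithm 2.** Fix $\rho,\sigma_1\in(0,1)$. Proceed as in Algorithm 1, but in Step 2 let $\lambda_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies the first inequality of (2.1). In Step 3 choose the shifts so that, for some constant $C$,
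$$\eta_k+r_k\ge\|g_k\|,\qquad 0\le r_k\le C,\qquad r_k=\|g_k\|\ \text{ if }\ \eta_k\ge0. \tag{5.1}$$

The first condition in (5.1) gives $y_k^Ts_k>0$. Thus every $B_k$ is positive definite, (2.5) holds, $f_k$ decreases, and $\delta_k\to0$, as before.

A correction to [8] is needed at this point. The shift printed there is $r_k=(1+\max\{-\eta_k,0\})\|g_k\|$. It satisfies the last two conditions of (5.1). The first is asserted and used in [8], but it fails when $\eta_k<0$ and $\|g_k\|<1$. For example, let $f(x)=-x^2/2$ on $[-1,1]$, extended so as to satisfy our standing hypotheses, and take $x_0=\frac12$, $B_0=1$. Then $x_1=1$ and $y_0=0$, so the update is undefined.

The variant
$$r_k=\|g_k\|+\max\{-\eta_k,0\},$$
which is familiar from later work on the method, always satisfies (5.1), because $|\eta_k|\le L$. The next theorem, corresponding to [8, Theorems 5.1 and 5.2], covers this variant. It also covers the printed formula on every run where the inequality asserted in [8] holds.

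**Theorem 5.1.** *The iterates of Algorithm 2 satisfy $\liminf_{k\to\infty}\|g_k\|=0$. If moreover conditions 1–3 of Assumption (A) hold and $\sigma_1<\frac12$, then $x_k\to x^*$ Q-superlinearly.*

**Proof.** Suppose that $\liminf\|g_k\|>0$. Then (3.1) holds, so, as in Theorem 3.1, $E_k$ is bounded and $D_k$ does not tend to infinity. Also $w_k=\|g_k\|^2/\delta_k\to\infty$.

If $\lambda_k=1$, then (2.4) and (3.2) give $D_k\ge w_k-1-\ln w_k$.

If $\lambda_k<1$, the step $s_k/\rho$ was rejected. By (1.2),
$$-\frac{\sigma_1\delta_k}{\rho}<f(x_k+s_k/\rho)-f_k\le-\frac{\delta_k}{\rho}+\frac{L\|s_k\|^2}{2\rho^2}.$$
Hence $\|s_k\|^2\ge c\,\delta_k$ with $c=2\rho(1-\sigma_1)/L$, and (2.4) and (3.2) give $D_k\ge\ln(cw_k)$.

Both lower bounds tend to infinity, which is a contradiction.

Under conditions 1 and 2 we have $\eta_k>0$, and hence $r_k=\|g_k\|$, for all large $k$. So condition 4 holds. Backtracking decreases $f$ and takes the unit step whenever that step satisfies the first inequality of (2.1). The proofs of Lemmas 3.2 and 3.3 and of Theorem 3.4 therefore apply and give the second assertion. □

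## References

[1] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895, 2026.

[2] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[3] Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[4] J.E. Dennis Jr., J.J. Moré, Quasi-Newton methods, motivation and theory, SIAM Rev. 19 (1977) 46–89.

[5] L. Ding, Q. Jin, J. Yang, B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

[6] Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, Adv. Neural Inf. Process. Syst. 37 (2024) 16810–16851; arXiv:2404.16731.

[7] J. Kumada, N. Marumo, A. Takeda, Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, arXiv:2612.45875.

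[8] D.-H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, J. Comput. Appl. Math. 129 (2001) 15–35.

[9] J. Nocedal, S.J. Wright, Numerical Optimization, 2nd Edition, Springer, New York, 2006.

[10] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: R.W. Cottle, C.E. Lemke (Eds.), Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX, 1976, pp. 53–72.

[11] A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051, 2024.
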